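# Gaussian mean width rates under the small ball property: sample size thresholds for an unknown design

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a sub-gaussian design, least squares regularized by any norm on $\mathbb R^d$ converges at a rate given by the Gaussian mean width of the unit ball. We ask for which sample sizes $N=d^\alpha$, $\alpha>0$, some procedure attains this rate for every norm when the design has heavier tails and an unknown covariance. The threshold is $\alpha=1$ under the small ball property alone, and $\alpha=1/2$ for sub-exponential designs.

Below the threshold, there is a norm for which every procedure loses a power of $d$, even without noise. In particular, learning a ball of Gaussian mean width at most one to constant accuracy may require $d^{1/6}/\log d$ observations, although the design is sub-exponential and has $\log d$ sub-gaussian moments. From the threshold on, the Gaussian rate is attained, up to a factor $d^{o(1)}$ in the sub-exponential case, by a procedure that is given upper bounds on the norm of the target, the noise level and the width.

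## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$ and $\Sigma=\mathbb EXX^\top$, and let $Y=\langle X,t^*\rangle+\zeta$. From $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we want to estimate $\langle\cdot,t^*\rangle$ in $L_2(\mu)$. We write $\|t\|_{L_q}$ for $\|\langle X,t\rangle\|_{L_q}$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$. The **Gaussian mean width** of $B$ is
$$\ell^*(B)=\mathbb E\sup_{t\in B}\langle\Sigma^{1/2}G,t\rangle,$$
where $G$ is a standard Gaussian vector. Lecué and Mendelson [12] studied the procedure
$$\hat t\in\operatorname*{argmin}_{t\in\mathbb R^d}\Big(\frac1N\sum_{i=1}^N(Y_i-\langle X_i,t\rangle)^2+\lambda\|t\|\Big),\qquad\lambda\sim\frac{\sigma\ell^*(B)}{\sqrt N},$$
where $\sigma$ is the noise level. For a sub-gaussian $X$ and every norm, they showed that with large probability
$$\|\hat t-t^*\|_{L_2}^2\lesssim\max\Big(\frac{\sigma\|t^*\|\,\ell^*(B)}{\sqrt N},\ \frac{\|t^*\|^2\ell^*(B)^2}{N}\Big).\tag{1.1}$$
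The procedure uses no information on $\Sigma$ beyond the number $\ell^*(B)$. For the $\ell_1^d$ norm and independent noise, they also obtained the usual sub-gaussian rate from about $\log d$ sub-gaussian moments and the following condition.

**Assumption 1.1 (small ball property)** *There are $0<u_0,\beta_0\le1$ such that $P(|\langle X,t\rangle|\ge u_0\|t\|_{L_2})\ge\beta_0$ for every $t\in\mathbb R^d$.*

One of these results covers every norm and the other covers heavy tails. Our question is whether any procedure covers both.

The known positive answers use information on $\Sigma$. Mendelson [17] treated isotropic designs with $\log d$ sub-gaussian moments, for norms with enough symmetries. Bartl and Mendelson [3] obtained Gaussian rates for general convex classes under $L_4$–$L_2$ norm equivalence, provided that the learner is given the $L_2$ distance up to a constant factor.

On the negative side, basis pursuit can fail when the design has too few moments [13]. Zhao [21] and Fu, Xu, Zhang and Tao [10] recently showed that, under the small ball property, the Gaussian width does not control restricted eigenvalues. Such failures do not make the statistical problem hard: for a known design, a different procedure still achieves (1.1), as we recall in Theorem C.

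Lower bounds for all procedures are known in other settings. Dudley, Kulkarni, Richardson and Zeitouni [9] showed, in infinite dimension, that entropy bounds do not imply learnability when the distribution is unknown. For mean estimation in $\ell_p$ norms, a heavy-tailed obstruction appears when $N\lesssim\log d$ [1].

We prove lower bounds for all procedures that persist up to $N=d^{1-o(1)}$. A procedure is any measurable, possibly randomized, map from the data to a function $\hat f:\mathbb R^d\to\mathbb R$. The function $\hat f$ need not be linear.

**Definition 1.2** *A class of distributions on $\mathbb R^d$ is **$(N,a)$-hard** if there are a norm on $\mathbb R^d$ and a finite family of pairs $(\mu,t^*)$, with $\mu$ in the class, such that:*

*i) every pair satisfies $\ell^*(B)\le1$ and $\|t^*\|\le1$;*

*ii) for every procedure there is a pair for which, given $N$ noiseless observations $Y_i=\langle X_i,t^*\rangle$,*
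$$P\big(\|\hat f-\langle\cdot,t^*\rangle\|_{L_2(\mu)}^2\ge a\big)\ge1/3.$$

The procedure may depend on the norm and on the family. In this normalization, the rate (1.1) is $1/N$.

**Theorem A:** *There is an absolute constant $c>0$ such that the following holds. Let $0<\gamma<1$, $\delta=\gamma^2/75$, $d\ge d_0(\gamma)$ and $N\le d^{1-\gamma}$. The class of symmetric designs on $\mathbb R^d$ that satisfy Assumption 1.1 with $u_0=1/9$ and $\beta_0=3/32$, and for which $\|t\|_{L_{2+\delta}}\le3\|t\|_{L_2}$ for all $t$, is $(N,a)$-hard for*
$$a=c\min\Big(1,\frac{d^\delta}N\Big).$$

Up to $N\approx\sqrt d$, the rate fails under much stronger tail conditions.

**Theorem B:** *There are absolute constants $c,L>0$ such that the following holds. Let $p\ge\log d$ be a positive integer and assume that $Np^2\le c\sqrt d$. The class of symmetric designs on $\mathbb R^d$ that satisfy*
$$\|t\|_{L_q}\le L\Big(\sqrt q+\frac q{\sqrt p}\Big)\|t\|_{L_2}\quad\text{for all }t\in\mathbb R^d\text{ and }q\ge2\tag{1.2}$$
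*is $(N,a)$-hard for*
$$a=c\min\Big(1,\frac{d^{1/4}}{pN^{3/2}}\Big).$$

A design satisfying (1.2) is sub-exponential and has $p$ sub-gaussian moments in every direction. It has the small ball property by the Paley–Zygmund inequality. For $p=\lceil\log d\rceil$ and large $d$, the error stays above a constant as long as $N\le d^{1/6}/\log d$. For Gaussian designs with the same covariances, a bounded number of observations would give that accuracy. Hence the weak moment result of [12] does not extend to general norms, and the distance oracle of [3] cannot be removed.

The next result shows that the exponents $1$ and $1/2$ in the ranges of $N$ are optimal.

**Theorem C:** *Let $X$ satisfy Assumption 1.1. Assume that $\mathbb E\zeta\langle X,t\rangle=0$ and $\mathbb E\zeta^2\langle X,t\rangle^2\le\sigma^2\|t\|_{L_2}^2$ for all $t$, and that $\|t^*\|\le\rho$ and $\ell^*(B)\le\ell$ for some $\rho,\ell>0$. Define $\Theta$ in one of the following ways.*

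*i) If $p\ge2$, $L\ge1$ and $\|t\|_{L_q}\le L\sqrt q\|t\|_{L_2}$ for all $t$ and $2\le q\le p$, set $\Theta=L^2+d/(pN)$.*

*ii) If $\|t\|_{L_q}\le Lq\|t\|_{L_2}$ for all $t$ and $q\ge2$, fix $\gamma>0$ and set $\Theta=C(L,\gamma)\,d^\gamma(1+\sqrt d/N)$.*

*iii) If $\Sigma$ is known, set $\Theta=1$.*

*Let*
$$r^2=\max\Big(\frac{\sigma\rho\ell}{\sqrt N},\ \Theta\,\frac{\rho^2\ell^2}N\Big).$$
*There is a procedure that uses $2N$ observations, the norm and the numbers $\rho,\ell,\sigma,\Theta,u_0,\beta_0$ (and $\Sigma$ in case iii)), and returns $\hat t\in\rho B$ such that $\|\hat t-t^*\|_{L_2}\le Cr$ with probability at least $1-4\exp(-cN\min(1,r^2/\sigma^2))$. The constants $c,C$ depend only on $u_0$ and $\beta_0$.*

Case i) with $p=2$ and $L=1$ requires only the small ball property, and gives the Gaussian rate for $N\ge d$. Case ii) gives it, up to $d^\gamma$, for $N\ge\sqrt d$. Case iii) is a routine variant of [15, 16], included for comparison. Only the second term of (1.1) is inflated, so heavy tails and an unknown covariance cost nothing in the term that involves the noise.

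Two questions remain open. Below the thresholds, our upper and lower bounds on the loss are different powers of $d$. For designs that are only assumed to have $\log d$ sub-gaussian moments, we locate the threshold exponent only in $[1/2,1]$.

The lower bounds rest on one idea. Shifting a standard Gaussian vector by $\tau$ in a hidden direction can reveal about $\tau^2/2$ nats on that direction. We build designs with a shift of size $\tau$ for which an observation reveals much less. A set of directions with small Gaussian mean width is then rich enough to hide the target.

The paper is organized as follows. Section 2 turns this idea into a general lower bound. It is applied in Section 3 to polynomials over a finite field, which proves Theorem A, and in Section 4 to rank one matrices, which proves Theorem B. Section 5 studies the estimation of $L_2$ distances, and Section 6 proves Theorem C.

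**Notation.** The Euclidean norm is $|\cdot|$, and $\varepsilon,\varepsilon_0,\varepsilon_1,\dots$ are uniform signs, independent of each other and of the other variables. Entropy and mutual information are $H$ and $I$, in nats unless stated otherwise. Constants $c,C$ may change from line to line. We use the basic information inequalities of [8], the Hoeffding, Bernstein and bounded difference inequalities of [5], and symmetrization, contraction and Sudakov's inequality from [14].

## 2 Lower bounds under an information constraint

Let $\Omega$ be a finite set and $\tau>0$. For each $\omega\in\Omega$, let $t_\omega\in\mathbb R^d$ satisfy $|t_\omega|=1$, and let $\nu_\omega$ be a finitely supported distribution on $\mathbb R^d$ with mean $\tau t_\omega$. For $Z\sim\nu_\omega$, denote by $\mu_\omega$ the law of $\varepsilon Z$ and by $v(\omega,\omega')$ the variance of $\langle Z,t_{\omega'}\rangle$.

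Draw $\omega$ uniformly, then $Z_0,\dots,Z_N$ independently from $\nu_\omega$, and set
$$X_i=\varepsilon_iZ_i,\qquad Y_i=\langle X_i,t_\omega\rangle,\qquad O=(X_i,Y_i)_{i=0}^N.$$
The indices $1,\dots,N$ form the sample and the index $0$ is a test point.

**Lemma 2.1** *Let $k\ge1$ and assume that:*

*(H1) $I(\omega;O)\le k$;*

*(H2) every $\{\pm1\}$-valued function of $X_0$ and the sample differs from $\varepsilon_0$ with probability at least $0.45$;*

*(H3) $v(\omega,\omega)\le\tau^2/400$ for every $\omega$, and $P(v(\omega,\omega')>3)\le e^{-5000k}$ for independent uniform $\omega,\omega'$.*

*Then $\{\mu_\omega:\omega\in\Omega\}$ is $(N,c\min(1,\tau^2/k))$-hard for an absolute constant $c>0$.*

**Proof.** We first replace $\Omega$ by a small subfamily, using the soft covering argument of information theory [11]. Let $P_\omega$ be the law of $O$ given $\omega$, let $\bar P$ be the law of $O$, and put $g_\omega=dP_\omega/d\bar P$. Since $x\log x\ge-1/e$, (H1) gives $\mathbb E_\omega\int g_\omega\log_+g_\omega\,d\bar P\le2k$. Hence
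$$\mathbb E_\omega\int g_\omega\mathbf 1\{g_\omega>e^{1000k}\}\,d\bar P\le0.002.$$

Draw $\omega_1,\dots,\omega_M$ independently and uniformly, with $M=\lceil e^{2000k}\rceil$. At each value of $O$ we have $\mathbb E_\omega g_\omega=1$, so the variance of $g_\omega\mathbf 1\{g_\omega\le e^{1000k}\}$ over $\omega$ is at most $e^{1000k}$. Therefore
$$\mathbb E\int\Big|\frac1M\sum_{j=1}^Mg_{\omega_j}-1\Big|\,d\bar P\le0.004+\Big(\frac{e^{1000k}}M\Big)^{1/2}\le0.008.$$
By Markov's inequality, (H3) and a union bound, we can fix $\omega_1,\dots,\omega_M$ with two properties. The mixture $M^{-1}\sum_jP_{\omega_j}$ is within $0.04$ of $\bar P$ in total variation, and $v(\omega_j,\omega_l)\le3$ for all $j\ne l$.

Let $B_0$ be the convex hull of the points $\pm t_{\omega_j}$ and of a small centered Euclidean ball. The covariance of $\mu_{\omega_j}$ is $\tau^2t_{\omega_j}t_{\omega_j}^\top+\operatorname{Cov}(\nu_{\omega_j})$. If the ball is small enough, then under each $\mu_{\omega_j}$,
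$$\ell^*(B_0)\le\tau+\frac\tau{20}+\sqrt{6\log(2M)}+1\le C(\tau+\sqrt k)=:\ell_0.$$

Now let $\hat f$ be a procedure, and set $\operatorname{sign}0=1$. Consider the event
$$E=\{\operatorname{sign}\hat f(X_0)\ne\operatorname{sign}Y_0,\ |Y_0|\ge\tau/2\},$$
which depends only on $O$ and on the randomization of $\hat f$. By (H3) and Chebyshev's inequality, $\varepsilon_0Y_0\ge\tau/2$ with probability at least $0.99$. Together with (H2), this gives $\bar P(E)\ge0.44$. Hence $P_{\omega_j}(E)\ge0.4$ for some $j$.

Under $P_{\omega_j}$, the conditional probability of $E$ given $\hat f$ is then at least $0.1$ with probability at least $1/3$. When this happens,
$$\|\hat f-\langle\cdot,t_{\omega_j}\rangle\|_{L_2(\mu_{\omega_j})}^2\ge\tau^2/40.$$
It remains to rescale. The ball $B=B_0/\ell_0$ and the pairs $(\mu_{\omega_j},t_{\omega_j}/\ell_0)$ satisfy Definition 1.2 with $a=\tau^2/(40\ell_0^2)$. ■

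## 3 Learning linear functionals under the small ball assumption

In this section we prove Theorem A. We use two facts behind the local correction of Reed–Muller codes [20]. A polynomial of low degree has few possible restrictions to a line, and the points of a random line are almost pairwise independent. A different link between such codes and the failure of uniform convergence appears in [6].

Put $m=\lceil4/\gamma\rceil$, so that $m\ge5$ and $\delta\le1/(3m^2)$. Let $q$ be the largest power of $2$ with $D:=q^m\le d$. We work in $\mathbb R^D$ and set the remaining coordinates of the design to zero. Throughout, $q$ is large in terms of $m$. In particular, $N\le(2q)^{m-4}\le q^{m-3}$. Set
$$h=\lfloor q^{1-1/m}\rfloor,\qquad\theta^2=q^{-1/(2m)},\qquad\tau=\theta\sqrt q.$$

Let $\mathbb F$ be the field with $q$ elements and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Index the coordinates of $\mathbb R^D$ by $\mathbb F^m$. Let $\Omega$ be the space of polynomials on $\mathbb F^m$ of degree at most $h$, and put $t_f=D^{-1/2}\chi\circ f$.

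A random line is $\Gamma=\{x+av:a\in\mathbb F\}$, where $x\in\mathbb F^m$ and $v\in\mathbb F^m\setminus\{0\}$ are independent and uniform. With $W$ uniform on $\{\pm1\}^D$ and independent of $\Gamma$, let $\nu_f$ be the law of
$$Z=W+S,\qquad S=\theta\sqrt{D/q}\;\mathbf 1_\Gamma\cdot(\chi\circ f).$$
Then $\mathbb EZ=\tau t_f$ and $\langle S,t_f\rangle=\tau$.

**Proposition 3.1** *For every $f\in\Omega$ and $s\in\mathbb R^D$,*
$$|s|^2\le\operatorname{Var}\langle Z,s\rangle\le2|s|^2.\tag{3.1}$$
*Moreover, $\mu_f$ belongs to the class of Theorem A.*

**Proof.** A point lies on $\Gamma$ with probability $p_1=q/D$. Two distinct points lie on $\Gamma$ with probability $p_2=q(q-1)/(D(D-1))\le p_1^2$. So
$$\operatorname{Cov}(\mathbf 1_\Gamma)=(p_1-p_2)\,\mathrm{Id}+(p_2-p_1^2)\mathbf 1\mathbf 1^\top\preceq p_1\mathrm{Id}.$$
Hence $R=\langle S-\mathbb ES,s\rangle$ satisfies $\mathbb ER^2\le\theta^2|s|^2$, which proves (3.1). With $A=\tau|\langle t_f,s\rangle|$, we obtain
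$$A^2+|s|^2\le\|s\|_{L_2}^2\le A^2+2|s|^2.$$

If $A\ge4|s|$, Chebyshev's inequality gives $|\langle Z,s\rangle|\ge A/2$ with probability at least $1/2$. If $A<4|s|$, then $\|s\|_{L_2}\le\sqrt{18}\,|s|$. By the Paley–Zygmund inequality, $P(|\langle W,s\rangle|\ge|s|/2)\ge3/16$. Since $W$ is symmetric and independent of $S$, we get $P(|\langle Z,s\rangle|\ge|s|/2)\ge3/32$. In both cases, Assumption 1.1 holds with the stated constants.

Finally, $|R|\le2\sqrt D|s|$ and $\theta^2D^{\delta/2}\le1$, so $\mathbb E|R|^{2+\delta}\le2^\delta|s|^{2+\delta}$. Therefore
$$\|s\|_{L_{2+\delta}}\le A+(3^{1/4}+2^{1/3})|s|\le3\|s\|_{L_2}.\qquad■$$

**Proposition 3.2** *Condition (H2) holds.*

**Proof.** Let $W_i$ and $\Gamma_i$ be the variables that define $Z_i$, with $\Gamma_0=\{x_0+av_0:a\in\mathbb F\}$. Let $\mathcal V\subset\Omega$ be the space of polynomials that are constant in the direction $v_0$ and vanish on $\Gamma_1,\dots,\Gamma_N$. Vanishing on a line imposes at most $h+1$ linear conditions. Since $h^{m-2}$ is of order $q^{m-3+2/m}$ and $N\le q^{m-3}$,
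$$\dim\mathcal V\ge\binom{h+m-1}{m-1}-N(h+1)\ge n:=\lceil1000N\log_2(D+1)\rceil.$$

For the rest of the proof, condition on $v_0$, on $(\varepsilon_i,W_i,\Gamma_i)_{i=1}^N$ and on the coset $f+\mathcal V$. Then $f=f_0+g$, where $f_0$ is fixed and $g$ is uniform in $\mathcal V$. The point $x_0$ is uniform and independent of $g$.

The vectors $X_1,\dots,X_N$ are now fixed. The outputs are functions of $U=(\langle W_i,t_f\rangle)_{i=1}^N$, which takes at most $(D+1)^N$ values. Since $g$ is constant on $\Gamma_0$,
$$X_0=W'+\varepsilon'\theta\sqrt{D/q}\;\mathbf 1_{\Gamma_0}\cdot(\chi\circ f_0),\qquad W'=\varepsilon_0W_0,\quad\varepsilon'=\varepsilon_0\chi(g(x_0)).$$
The pair $(W',\varepsilon')$ is uniform and independent of $(g,x_0)$. Guessing $\varepsilon_0$ therefore amounts to guessing $\chi(g(x_0))$ from $U$, $x_0$ and independent randomness.

Let $y=(y_1,\dots,y_n)$ consist of independent uniform points, independent of $g$, and put $b_j=\chi(g(y_j))$. For each $j\le n$, some nonzero element of $\mathcal V$ vanishes at $y_1,\dots,y_{j-1}$. By the Schwartz–Zippel lemma, it vanishes at $y_j$ with probability at most $h/q\le1/1000$. When it does not, $g(y_j)$ is uniform given $g(y_1),\dots,g(y_{j-1})$.

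Measuring entropy in bits, we get $H(b_1,\dots,b_n\mid y)\ge0.999n$. Consequently,
$$n\,H\big(\chi(g(x_0))\mid U,x_0\big)\ge H(b_1,\dots,b_n\mid U,y)\ge0.999n-H(U)\ge0.998n.$$
The binary entropy of $0.45$ is less than $0.993$, so Fano's inequality gives the claim. ■

**Proof of Theorem A.** The variables $(\varepsilon_i,W_i,\Gamma_i)_{i=0}^N$ are independent of $f$. Given them, each $X_i$ takes at most $q^{h+1}$ values, and each $Y_i=\varepsilon_i(\tau+\langle W_i,t_f\rangle)$ takes at most $D+1$ values. Hence
$$I(f;O)\le(N+1)\big((h+1)\log q+\log(D+1)\big)\le k:=6Nh\log q.$$
This is (H1). Proposition 3.2 gives (H2), and (H3) follows from (3.1) once $\tau^2\ge800$. Since $d^\delta\le(2q)^{1/(3m)}$,
$$\frac{\tau^2}k\ge\frac{q^{1/(2m)}}{6N\log q}\ge\frac{d^\delta}N.$$
Lemma 2.1 and Proposition 3.1 complete the proof. ■

## 4 Learning linear functionals in $\mathbb R^{n\times n}$ under moment assumptions

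In this section we prove Theorem B. Let $n=\lfloor\sqrt d\rfloor$. We work in $\mathbb R^{n\times n}$ with the Frobenius inner product, and again pad with zeros. Set
$$b=\frac{10^{-3}}p\sqrt{\frac nN},\qquad\beta=\sqrt{b/n},\qquad\tau=b\sqrt p,\qquad k=6Npb.$$
Then $\beta^2\le1/2$. If the constant $c$ of Theorem B is small enough, $b\ge1200$. We will use the identity
$$pbk/n=6\cdot10^{-6}.\tag{4.1}$$

Let $\Omega=\{\pm1\}^n\times\{\pm1\}^n$, and put $t_\omega=uv^\top/n$ for $\omega=(u,v)$. Let $x_1,y_1,\dots,x_p,y_p$ be independent vectors with independent $\{\pm1\}$-valued coordinates, such that $\mathbb Ex_l=\beta u$ and $\mathbb Ey_l=\beta v$. Define $\nu_\omega$ as the law of
$$Z=\frac1{\sqrt p}\sum_{l=1}^px_ly_l^\top.$$
Its mean is $\sqrt p\,\beta^2uv^\top=\tau t_\omega$.

**Proposition 4.1** *Every $\mu_\omega$ satisfies (1.2), and (H3) holds.*

**Proof.** Let $x=x_1-\beta u$ and $y=y_1-\beta v$. For a matrix $A$, the centered version of $x_1^\top Ay_1$ is
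$$\xi=\beta x^\top Av+\beta u^\top Ay+x^\top Ay.$$
The three terms are orthogonal, so
$$\operatorname{Var}\langle Z,A\rangle=\mathbb E\xi^2=\beta^2(1-\beta^2)\big(|Av|^2+|A^\top u|^2\big)+(1-\beta^2)^2|A|^2.\tag{4.2}$$

By Hoeffding's inequality, $\|\langle x,a\rangle\|_{L_q}\le C\sqrt q|a|$ for all $a$ and $q\ge2$, and the same holds for $y$. Conditioning on $y$, and then using the triangle inequality in $L_{q/2}$ over the rows of $A$, we obtain
$$\|x^\top Ay\|_{L_q}\le C\sqrt q\,\big\||Ay|\big\|_{L_q}\le Cq|A|.$$
Thus $\|\xi\|_{L_q}\le Cq\|\xi\|_{L_2}$. Bernstein's inequality gives
$$\|\langle Z-\mathbb EZ,A\rangle\|_{L_q}\le C(\sqrt q+q/\sqrt p)\|\xi\|_{L_2}.$$
Since $\mathbb E\langle Z,A\rangle^2=\langle\mathbb EZ,A\rangle^2+\mathbb E\xi^2$, this proves (1.2).

For $\omega'=(u',v')$, (4.2) shows that
$$v(\omega,\omega')\le1+b\big(\langle u,u'\rangle^2+\langle v,v'\rangle^2\big)/n^2.$$
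In particular, $v(\omega,\omega)\le3b\le\tau^2/400$. By Hoeffding's inequality and (4.1), $P(v(\omega,\omega')>3)\le4e^{-n/(2b)}\le e^{-5000k}$. ■

The next lemma is a strong data processing inequality. Its tensorization goes back to [2].

**Lemma 4.2** *Let $u$ be uniform on $\{\pm1\}^n$ and let $\mathbf x=(x_1,\dots,x_p)$ be as above. If a discrete variable $U$ is independent of $\mathbf x$ given $u$, then $I(U;\mathbf x)\le4p\beta^2I(U;u)$.*

**Proof.** Let $\mathbf x^j$ collect the $j$-th coordinates of $x_1,\dots,x_p$, and put $V_j=(U,u_1,\dots,u_{j-1})$. Given $u_j$, the variables $V_j$ and $\mathbf x^j$ are independent. Their joint density with respect to the product of their laws is therefore $1+\mathbb E[u_j|V_j]\,\mathbb E[u_j|\mathbf x^j]$.

We bound relative entropy by the $\chi^2$-divergence and then apply Pinsker's inequality twice:
$$I(V_j;\mathbf x^j)\le\mathbb E\big(\mathbb E[u_j|V_j]^2\big)\,\mathbb E\big(\mathbb E[u_j|\mathbf x^j]^2\big)\le4I(V_j;u_j)\,I(\mathbf x^j;u_j).$$
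A sign of mean $\pm\beta$ has relative entropy at most $\beta^2$ with respect to a uniform sign, so $I(\mathbf x^j;u_j)\le p\beta^2$. By the chain rule and data processing,
$$I(U;\mathbf x)\le\sum_jI(U,\mathbf x^1,\dots,\mathbf x^{j-1};\mathbf x^j)\le\sum_jI(V_j;\mathbf x^j).$$
Finally, $\sum_jI(V_j;u_j)=I(U;u)$, because the $u_j$ are independent. ■

**Proof of Theorem B.** Let $O'$ consist of the signs $\varepsilon_i$, the outputs $Y_i$ and the vectors $x_{i,l},y_{i,l}$ that define $Z_i$, for $0\le i\le N$. These vectors have $2pn(N+1)$ coordinates in total, and each contributes at most $\beta^2$ to the information on $\omega$. Given the vectors and the signs, each $Y_i$ takes at most $pn^2+1$ values. Since $p\ge\log d$,
$$I(\omega;O')\le(N+1)\big(2pb+\log(pn^2+1)\big)\le k.$$
As $O$ is a function of $O'$, (H1) holds.

Let $\mathbf x=(x_{0,l})_{l\le p}$, and let $U$ consist of the sample and of $(y_{0,l})_{l\le p}$. Then $I(U;u)\le k$, and Lemma 4.2 and (4.1) give $I(U;\mathbf x)\le24\cdot10^{-6}$. By Pinsker's inequality, the law of $(U,\mathbf x)$ is within $0.05$ of the product of its marginals in total variation.

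A guess of $\varepsilon_0$ is a function of $(U,\varepsilon_0\mathbf x)$. The marginal law of $\mathbf x$ is symmetric, so under the product law every guess is wrong with probability $1/2$. This proves (H2).

Since $\tau^2/k=b/(6N)\ge c\,d^{1/4}/(pN^{3/2})$, the theorem follows from Lemma 2.1 and Proposition 4.1. ■

## 5 Property $(\mathbf D(r))$ under moment and sub-exponential assumptions

We turn to the setting of Theorem C. Put $T=2\rho B$ and $\kappa=(8/\beta_0)^{1/2}$.

**Definition 5.1** *A function $Q:\mathbb R^d\to\mathbb R_+$ has **property** $(\mathbf D(r))$ if, for all $h\in T$,*
$$u_0\|h\|_{L_2}-2r\le Q(h)\le\kappa(\|h\|_{L_2}+2r).$$

As in [15], we estimate distances by an empirical quantile. Let $Q_N(h)$ be the $\lceil\beta_0N/2\rceil$-th largest of the numbers $|\langle X_i,h\rangle|$, $i\le N$.

**Proposition 5.2** *In cases i) and ii) of Theorem C, if $r\ge C(\beta_0)\rho\ell\sqrt{\Theta/N}$, then $Q_N$ has property $(\mathbf D(r))$ with probability at least $1-3\exp(-\beta_0^2N/64)$.*

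The proof rests on the following lemma, which is established in Sections 5.1 and 5.2.

**Lemma 5.3** *In cases i) and ii), let $0<\eta<1$ and $r\ge C(\eta)\rho\ell\sqrt{\Theta/N}$. There is a map $\pi:T\to T$ with at most $e^{\eta N}$ values such that $\|h-\pi h\|_{L_2}\le r$ for all $h\in T$, and such that*
$$\Phi=\sup_{h\in T}\#\{i\le N:|\langle X_i,h-\pi h\rangle|>r\}$$
*satisfies $\mathbb E\Phi\le\eta N$.*

**Proof of Proposition 5.2.** Take $\eta=\beta_0^2/64$. By the bounded difference inequality, Hoeffding's inequality and a union bound, the following hold with the stated probability:

- $\Phi\le\beta_0N/8$;
- for every $v\in\pi(T)$, at least $3\beta_0N/4$ indices satisfy $|\langle X_i,v\rangle|\ge u_0\|v\|_{L_2}$;
- for every $v\in\pi(T)$, at most $\beta_0N/4$ indices satisfy $|\langle X_i,v\rangle|>\kappa\|v\|_{L_2}$.

On this event, $u_0\|\pi h\|_{L_2}-r\le Q_N(h)\le\kappa\|\pi h\|_{L_2}+r$ for all $h\in T$. This implies $(\mathbf D(r))$. ■

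To prove Lemma 5.3, we pass to the range of $\Sigma$ and change coordinates, so that $X$ is isotropic and $\|\cdot\|_{L_2}=|\cdot|$. By symmetrization and contraction, every bounded symmetric set $V$ satisfies
$$\mathbb E\sup_{v\in V}\sum_{i=1}^N|\langle X_i,v\rangle|\le N\sup_{v\in V}|v|+2\,\mathbb E\sup_{v\in V}\sum_{i=1}^N\varepsilon_i\langle X_i,v\rangle.\tag{5.1}$$

### 5.1 Results for a design with $p$ sub-gaussian moments

**Proof of Lemma 5.3 in case i).** By the majorizing measure theorem [19], there are maps $\pi_s:T\to T$ with at most $2^{2^s}$ values, $\pi_0$ being constant, such that
$$\sup_{h\in T}\sum_{s\ge0}2^{s/2}|h-\pi_sh|\le C\rho\ell.$$
Let $s_0$ be the largest $s\ge0$ with $2^s\le\eta N$, or $0$ if there is none. Let $s_1$ be the largest $s\ge s_0$ with $2^s\le\eta^2pN/56$, or $s_0$ if there is none. Then $2^{s_0}\ge\eta N/2$ and $2^{s_1}\ge\eta^2pN/112$. The map $\pi=\pi_{s_0}$ has at most $e^{\eta N}$ values and satisfies $|h-\pi h|\le r$.

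Set $\psi(z)=\frac12\min(z^2/(eL)^2,p)$. For a unit vector $v$ and $2\le q\le p$, Markov's inequality gives $P(|\langle X,v\rangle|\ge eL\sqrt q)\le e^{-q}$. Hence $\mathbb E\exp\psi(\langle X,v\rangle)\le e^2$.

For $s_0<s\le s_1$, put $v_s(h)=\pi_sh-\pi_{s-1}h$ and, with the convention $0/0=0$,
$$M_s=\max_{h\in T}\sum_{i=1}^N\psi\Big(\frac{\langle X_i,v_s(h)\rangle}{|v_s(h)|}\Big).$$
We have $\mathbb Ee^{M_s}\le2^{2^{s+1}}e^{2N}\le\exp(6\cdot2^s/\eta)$. So $P(2^{-s}M_s>6/\eta+x)\le e^{-x2^s}$, and $U=\max_s2^{-s}M_s$ satisfies $\mathbb EU\le7/\eta$. If $s_1=s_0$, set $U=0$.

Fix $h\in T$. Call an index $i$ saturated if, for some $s_0<s\le s_1$, its term in the sum above equals $p/2$. There are at most $4U2^{s_1}/p$ saturated indices. This bound does not depend on $h$, and its expectation is at most $\eta N/2$.

By the Cauchy–Schwarz inequality, the sum of $|\langle X_i,h-\pi h\rangle|$ over the other indices is at most
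$$\sum_{s_0<s\le s_1}eL\sqrt{2NM_s}\,|v_s(h)|+|h-\pi_{s_1}h|\sup_{|v|\le1}\sum_{i=1}^N|\langle X_i,v\rangle|.$$
The first term is at most $CL\rho\ell\sqrt{NU}$. In the second, $|h-\pi_{s_1}h|\le C(\eta)\rho\ell/\sqrt{pN}$, and by (5.1) the supremum has expectation at most $N+2\sqrt{Nd}$. Therefore
$$\mathbb E\Phi\le\frac{\eta N}2+\frac{C(\eta)\rho\ell\sqrt N}r\Big(L+\sqrt{\frac d{pN}}\Big)\le\eta N.\qquad■$$

### 5.2 Results for a sub-exponential design

**Proposition 5.4** *Let $X$ be isotropic in $\mathbb R^d$, with $\|t\|_{L_q}\le Lq|t|$ for all $t$ and $q\ge2$. For every symmetric convex body $K$ and every $\gamma>0$,*
$$\mathbb E\sup_{t\in K}\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\langle X_i,t\rangle\le C(L,\gamma)\,d^\gamma\Big(1+\frac{\sqrt d}N\Big)^{1/2}\ell^*(K).$$

The proof replaces the maximizer by a sum of independent vectors. This relies on a crude form of Pisier's bound on the Rademacher projection [18]. We then use mutual information with single observations, as in [7].

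**Proof.** Replacing $X$ by $\varepsilon X$, we assume that $X$ is symmetric. Constants may depend on $L$. Put $S=N^{-1/2}\sum_iX_i$ and $w=\ell^*(K)$. For a random vector $t=t(X_1,\dots,X_N)$, let
$$[t]=(\mathbb E\|t\|_K^2)^{1/2},\qquad|t|_2=(\mathbb E|t|^2)^{1/2}.$$
Since $K$ has Euclidean radius at most $2w$, we have $|t|_2\le2w[t]$. Also $\||X|\|_{L_q}\le Lq\sqrt d$. Taking $q=2\log(ed)$ and $R=eLq\sqrt d$, we get $\mathbb E|X|^2\mathbf 1\{|X|>R\}\le C$.

*Step 1: the linear projection.* Let $P_j$ be the orthogonal projection onto the terms of order $j$ in the Hoeffding decomposition. For $0\le z\le1$, the operator $A_z=\sum_jz^jP_j$ averages over resampling each $X_i$ with probability $1-z$. Hence $[A_zt]\le[t]$.

Fix an integer $m\ge1$. Choose numbers $c_0,\dots,c_m$ with $\sum_lc_l(l/m)^j=\mathbf 1\{j=1\}$ for $0\le j\le m$. Then
$$\frac1z\sum_{l=0}^mc_lA_{zl/m}-P_1=\sum_{j>m}\alpha_jP_j,\qquad|\alpha_j|\le C_mz^m.$$
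The right-hand side has norm at most $C_mz^m$ on $L_2$ with values in any Euclidean space. By John's theorem, its norm for $[\cdot]$ is at most $C_m\sqrt d\,z^m$. With $z=d^{-1/(2m)}$, we obtain
$$[P_1t]\le\Lambda[t],\qquad\Lambda=C_md^{1/(2m)}\ge1.$$

*Step 2: reducing the Euclidean norm.* Let $\Delta\ge1$. We claim that for every $t$ there is $t'$ with $[t']\le2\Lambda[t]$, $|t'|_2\le|t|_2/\Delta$ and
$$\mathbb E\langle S,t\rangle\le\mathbb E\langle S,t'\rangle+C\Delta\Lambda[t]\,w\sqrt{1+R/N}.\tag{5.2}$$

Put $a=|t|_2$, which we may assume positive. Let $b_i$ be the odd part of $x\mapsto\mathbb E[t|X_i=x]$, evaluated at $X_i$, and let $V_0=\sum_ib_i$. This is the odd part of $P_1t$. Therefore
$$\mathbb E\langle S,t\rangle=\mathbb E\langle S,V_0\rangle,\qquad[V_0]\le\Lambda[t],\qquad\sum_i\mathbb E|b_i|^2\le a^2.$$

There is $c>0$ such that $\mathbb E\exp\langle X,v\rangle\le1+C|v|^2$ whenever $|v|\le c$. For $\lambda>0$ to be chosen, let $b_i'=b_i\mathbf 1\{\lambda|b_i|\le c\}$ and $V=\sum_ib_i'$. The $b_i$ are independent and symmetric, so $2V-V_0$ has the law of $V_0$, and $[V]\le[V_0]$. Separating the events $|X_i|\le R$ and $|X_i|>R$,
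$$\mathbb E\langle S,V_0-V\rangle\le\frac1{\sqrt N}\sum_i\mathbb E|X_i||b_i|\mathbf 1\{\lambda|b_i|>c\}\le\frac{C\lambda Ra^2}{\sqrt N}+Ca.\tag{5.3}$$

We now quantize $V$. The integer $n=\lceil\|V\|_K/(\Lambda[t])\rceil$ satisfies $\mathbb En^2\le4$, so its entropy is bounded by an absolute constant. Let $\mathcal Y$ consist of $n$ and of the point nearest to $V$ in a minimal Euclidean $(a/\Delta)$-net of $n\Lambda[t]K$. By Sudakov's inequality and $a\le2w[t]$,
$$H(\mathcal Y)\le k:=C(\Delta\Lambda[t]w/a)^2.$$
Set $\bar V=\mathbb E[V|\mathcal Y]$ and $t'=V-\bar V$. Then $[t']\le2\Lambda[t]$ and $|t'|_2\le a/\Delta$.

Let $X'$ be an independent copy of $X$. The variational formula for relative entropy, applied conditionally on $X_i$, gives
$$\lambda\mathbb E\langle X_i,\bar V\rangle\le I(X_i;\mathcal Y)+\mathbb E\log\mathbb E\big[e^{\lambda\langle X',\bar V\rangle}\,\big|\,X'\big].$$
By Jensen's inequality, the last term increases when $\bar V$ is replaced by $V$. By independence of the $b_j'$ and $\log x\le x-1$, it is then at most
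$$\sum_j\big(\mathbb Ee^{\lambda\langle X',b_j'\rangle}-1\big)\le C\lambda^2a^2.$$
Since the $X_i$ are independent, $\sum_iI(X_i;\mathcal Y)\le H(\mathcal Y)\le k$. Summing over $i$ and adding (5.3), we find
$$\mathbb E\langle S,t-t'\rangle\le\frac1{\sqrt N}\Big(\frac k\lambda+C\lambda a^2(N+R)\Big)+Ca.$$
The number $k$ does not depend on $\lambda$. The choice $\lambda^2=k/(a^2(N+R))$ proves (5.2).

*Step 3: iteration.* Let $J=\lceil2/\gamma\rceil$, $m=J^2$ and $\Delta=d^{1/(2J)}$. Start from a measurable maximizer $t_0$ of $\langle S,\cdot\rangle$ on $K$, and apply Step 2 $J$ times to obtain $t_1,\dots,t_J$. Then $[t_j]\le(2\Lambda)^j$ and $\mathbb E\langle S,t_J\rangle\le\sqrt d\,|t_J|_2\le2w$. Hence
$$\mathbb E\langle S,t_0\rangle\le2w+CJ\Delta(2\Lambda)^Jw\sqrt{1+R/N}\le C(L,J)\,d^{1/J}w\sqrt{1+R/N}.$$
Since $R\le C\sqrt d\log(ed)$ and $1/J\le\gamma/2$, the result follows. ■

**Proof of Lemma 5.3 in case ii).** By Sudakov's inequality, there is a map $\pi:T\to T$ with at most $e^{\eta N}$ values and $|h-\pi h|\le C\rho\ell/\sqrt{\eta N}$. Apply (5.1) to the set of vectors $\pm(h-\pi h)$, which is contained in $2T$. Proposition 5.4, with $\gamma/2$ in place of $\gamma$, gives
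$$\mathbb E\Phi\le\frac1r\,\mathbb E\sup_{h\in T}\sum_{i=1}^N|\langle X_i,h-\pi h\rangle|\le\frac{C(\eta)\rho\ell\sqrt{\Theta N}}r\le\eta N.\qquad■$$

## 6 Proof of Theorem C

We run a median-of-means tournament [15] on a separated subset of $\rho B$ [16], and select the output by Birgé's rule [4]. Constants depend only on $u_0$ and $\beta_0$. Put $\nu=N\min(1,r^2/\sigma^2)$ and $r_1=C_1r$, where $C_1\ge1$ is large.

In cases i) and ii), let $Q=Q_N$, computed from the first $N$ observations. In case iii), let $Q=\|\cdot\|_{L_2}$. By Proposition 5.2, $(\mathbf D(r_1))$ holds with probability at least $1-3\exp(-\beta_0^2N/64)$. We condition on the first $N$ observations and assume that it holds.

Let $V\subset\rho B$ be a maximal set with $Q(s-t)>3\kappa r_1$ for all distinct $s,t\in V$. Since $Q$ is continuous and $Q(0)=0$, the set $V$ is finite, and it can be chosen measurably by a greedy search along a dense sequence.

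By $(\mathbf D(r_1))$, the set $V$ is $r_1$-separated in $L_2$, and it contains a point $s_0$ with $\|s_0-t^*\|_{L_2}\le5\kappa r_1/u_0$. Sudakov's inequality and the definition of $r$ give
$$\log\#V\le C\rho^2\ell^2/r_1^2\le C\nu/C_1^2.\tag{6.1}$$

From the remaining $N$ observations, form $n=\lfloor N/b\rfloor$ disjoint blocks of size $b=\lceil(100/\beta_0)\max(1,\sigma^2/r^2)\rceil$. If $n=0$, then $\nu\le101/\beta_0$, and the probability bound of the theorem is void for small $c$. Otherwise $n\ge c\nu$.

Say that $s$ *defeats* $t$ if the empirical squared loss of $s$ is strictly smaller than that of $t$ on more than half of the blocks. Let $\hat t$ minimize over $s\in V$ the quantity
$$\mathcal R(s)=\max\{Q(s-t):t\in V\text{ is not defeated by }s\}.$$

Fix $t\in V$, and put $h=t-t^*$ and $h_0=s_0-t^*$. If $P_b$ is the empirical measure of a block, the loss of $t$ minus the loss of $s_0$ on that block is
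$$P_b\langle X,h\rangle^2-P_b\langle X,h_0\rangle^2-2P_b\zeta\langle X,h-h_0\rangle.$$
By Assumption 1.1 and the inequalities of Chebyshev and Markov, the three bounds
$$P_b\langle X,h\rangle^2\ge\frac{u_0^2\beta_0}2\|h\|_{L_2}^2,\qquad P_b\langle X,h_0\rangle^2\le10\|h_0\|_{L_2}^2,\qquad|P_b\zeta\langle X,h-h_0\rangle|\le r\|h-h_0\|_{L_2}$$
fail with probabilities at most $0.04$, $0.1$ and $0.01$ respectively.

Hence there is a constant $C_2$ such that, whenever $\|h\|_{L_2}\ge C_2r_1$, the point $s_0$ wins each block with probability at least $3/4$. By Hoeffding's inequality, it then defeats $t$ with probability at least $1-e^{-n/8}$. By (6.1), if $C_1$ is large enough, $s_0$ defeats all such $t\in V$ with probability at least $1-e^{-c\nu}$.

On this event, $(\mathbf D(r_1))$ gives $\mathcal R(s_0)\le Cr_1$. The points $\hat t$ and $s_0$ cannot both defeat each other, so
$$Q(\hat t-s_0)\le\max\big(\mathcal R(\hat t),\mathcal R(s_0)\big)=\mathcal R(s_0).$$
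One more application of $(\mathbf D(r_1))$ yields $\|\hat t-t^*\|_{L_2}\le Cr$. ■
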